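\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator*{\maximize}{maximize}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ran}{ran}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Q-Function Design for Dynamic Consensus: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Babazadeh and Bajcinca that obtains feedback and coupling gains for discrete-time consensus at a prescribed rate $\mu$ from two semidefinite programs (SDPs), whenever the second is feasible. The agents are identical and controllable, the graph has a spanning tree, and the input weight is positive. The state weight may be singular, provided that it leaves no mode of modulus $1/\mu$ unobserved; this condition is also necessary. The proof reads the matrix inequalities as quadratic forms. Stability then follows from a single equation in which three nonnegative terms add up to zero. No duality, Riccati theory or Schur complement lemma is needed. The model-free version, for noise-free persistently exciting data, follows by one congruence. As in the original proof, the solution of the first SDP is understood to be the Q-function matrix. This matrix is shown to be the greatest optimizer, and an example shows that other optimizers can fail.
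\end{abstract}

\section{Introduction}

Dynamic consensus asks a network of agents to approach a common trajectory using only relative information from their neighbors. For identical linear agents, one feedback gain has to stabilize several systems at once, one for each nonzero eigenvalue of the graph Laplacian. In discrete time a gain tolerates only a bounded set of such eigenvalues, so the coupling strength must be chosen with care.

Riccati designs address this by certifying a disk in the complex plane. In \cite{hengster}, the radius of the disk is computed from the state weight and a Riccati solution with zero input weight. In \cite{feng}, a disk is obtained from the gain margin of the linear quadratic regulator (LQR) with positive input weight. In data-driven control, \cite{farjadnasab} expresses the Q-function of the LQR problem through a dual SDP that can be written in terms of measured trajectories. Babazadeh and Bajcinca \cite{source} combine the two directions. Their main result, Theorem~4 of \cite{source}, computes the feedback gain from the Q-function SDP and the coupling gain from a second SDP. Their Theorem~6 is its model-free form.

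To our knowledge, the proof in \cite{source} is the only earlier one. It imports the SDP theorem of \cite{farjadnasab} and the theory of the Riccati equation, and it expands a matrix Lyapunov inequality. It then reaches the linear matrix inequalities (LMIs) for the coupling gain through discriminants, an interval consistency condition and a Schur complement. The model-free form takes two more Schur complements and the rank theorem of \cite{willems2005}.

This paper proves both theorems directly. Apart from elementary linear algebra, it quotes only the standard description of the Laplacian spectrum. The simplifications are as follows: (i) The first SDP is solved by summing its constraint along a trajectory, which replaces both the theorem of \cite{farjadnasab} and Riccati theory. (ii) Each coupling LMI is seen to describe a disk, because its eigenvalues are $\beta\pm|1-\hat c\lambda_i|$. (iii) Stability follows by substituting an eigenvector into one scalar identity. This also covers tight LMIs and singular state weights, where the strict Lyapunov inequality sought in \cite{source} does not follow from the estimates given there. (iv) The data-driven LMI is obtained from the model-based one by a single congruence.

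Two conventions of \cite{source} have to be made explicit. First, its statement refers to \emph{the} solution of the first SDP, and its proof takes this to be the Q-function matrix. The SDP has other optimizers, for which the conclusion can be false (Example~2), so we state the theorem for the Q-function matrix. Second, the Riccati theorem quoted in \cite{source} assumes observability through the state weight. We use the weaker Assumption~\ref{as:Q}, without which the conclusion always fails.

The tools are classical. The use of the least cost of reaching the origin as an extremal solution of a dissipation inequality goes back to Willems \cite{willems1971}. Bellman inequalities for a value function and a Q-function jointly, and their relation to the LQR SDP, appear in \cite[Props.~2.1 and~2.3]{mehta}. The Lyapunov function is the LQR value function, as in \cite{hengster,source}, and testing it on an eigenvector is a textbook device. The rank argument in Section~\ref{sec:data} is a special case of the one in \cite{vanwaarde}.

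\textbf{Notation:} $\mathbb S^n$ is the set of real symmetric $n\times n$ matrices, ordered by $\preceq$. For $M\in\mathbb S^n$ and $x\in\mathbb C^n$, write $M[x]=\bar x^TMx$. The value of a form at the vector obtained by stacking $x$ and $u$ is written $M[x,u]$. The spectral radius is $\rho(\cdot)$, and $\otimes$ is the Kronecker product.

\section{Problem Formulation}

Consider $N\ge2$ agents
\begin{equation}\label{eq:agent}
x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m},
\end{equation}
on a directed graph with weights $a_{ij}\ge0$ and Laplacian $\mathcal L$, where $(\mathcal Ly)_i=\sum_ja_{ij}(y_i-y_j)$. The control law is
\begin{equation}\label{eq:law}
u_i(k)=-cK\sum_j a_{ij}\bigl(x_i(k)-x_j(k)\bigr),\qquad c>0 .
\end{equation}

\begin{assumption}\label{as:basic}
$(A,B)$ is controllable and the graph has a directed spanning tree.
\end{assumption}

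For such a graph, $0$ is an algebraically simple eigenvalue of $\mathcal L$ with eigenvector $\mathbf 1_N$, and the other eigenvalues $\lambda_2,\dots,\lambda_N$ have positive real parts \cite{ren}. As in \cite{source}, \emph{consensus at rate} $\mu\ge1$ means
\begin{equation}\label{eq:rate}
\rho(A-c\lambda_iBK)<\mu^{-1},\qquad i=2,\dots,N .
\end{equation}
Fix $\mu\ge1$, a state weight $Q\in\mathbb S^n$ with $Q\succeq0$, and an input weight $\gamma>0$. Put $F=\mu A$ and $G=\mu B$.

\begin{assumption}\label{as:Q}
There is no $x\ne0$ with $Qx=0$ and $Fx=zx$, $|z|=1$.
\end{assumption}

This holds if $(A,Q^{1/2})$ is observable, and in particular if $Q\succ0$.

\section{Preliminaries}

This section constructs the Q-function. Let $r(x,u)=Q[x]+\gamma\|u\|^2$. A \emph{terminating trajectory} is a sequence of complex vectors $(x_k,u_k)_{k\ge0}$ that satisfies $x_{k+1}=Fx_k+Gu_k$ and is zero from some time $T$ on. Its cost is $\sum_kr(x_k,u_k)$.

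For fixed $T\ge n$ and $x_0=x$, minimizing the cost is a least-squares problem with real coefficients and the linear constraint $x_T=0$. By controllability it is feasible for every $x$, so its value is $P_T[x]$ for some real $P_T\succeq0$. The matrices $P_T$ decrease with $T$ and therefore converge to some $P\succeq0$. Thus $P[x]$ is the infimal cost of a terminating trajectory from $x$.

Define the \emph{Q-function matrix} $H^*\in\mathbb S^{n+m}$ by $H^*[x,u]=r(x,u)+P[Fx+Gu]$. This number is the infimal cost of a terminating trajectory with $(x_0,u_0)=(x,u)$. In terms of the blocks of $H^*$, put
\[
S=H^*_{22}=\gamma I_m+G^TPG\succ0,\qquad K^*=S^{-1}H_{12}^{*T}.
\]
The function $u\mapsto H^*[x,u]$ has quadratic part $S$ and minimizer $-K^*x$. By the two cost interpretations, its minimum is $P[x]$. Hence, for all complex $x$ and $u$,
\begin{equation}\label{eq:key}
r(x,u)+P[Fx+Gu]\;=\;H^*[x,u]\;=\;P[x]+S[u+K^*x].
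\end{equation}

\section{Model-based Dynamic Consensus}

The first SDP of \cite{source} has variables $H\in\mathbb S^{n+m}$ and $W\in\mathbb S^n$. With $\Lambda=\diag(Q,\gamma I_m)$, it is
\begin{equation}\label{eq:sdp1}
\begin{aligned}
&\maximize_{H,W}\ \trace(W)\quad\text{subject to}\quad
\begin{bmatrix}H_{11}-W&H_{12}\\H_{12}^T&H_{22}\end{bmatrix}\succeq0,\\
&\mathcal M(H):=\begin{bmatrix}
\mu^2[A\ B]^TH_{11}[A\ B]-H+\Lambda&\mu[A\ B]^TH_{12}\\
\mu H_{12}^T[A\ B]&H_{22}\end{bmatrix}\succeq0 .
\end{aligned}
\end{equation}
Put $p_i=\re\lambda_i/|\lambda_i|$. The second SDP has real variables $\beta$ and $\hat c$:
\begin{equation}\label{eq:sdp2}
\begin{aligned}
&\maximize_{\beta,\hat c}\ \beta\quad\text{subject to}\quad
\begin{bmatrix}Q&\beta H_{12}\\\beta H_{12}^T&H_{22}\end{bmatrix}\succeq0,\\
&\mathcal N_i:=\begin{bmatrix}
\beta-\sqrt{1-p_i^2}&\hat c|\lambda_i|-p_i\\
\hat c|\lambda_i|-p_i&\beta+\sqrt{1-p_i^2}\end{bmatrix}\succeq0,\qquad i=2,\dots,N .
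\end{aligned}
\end{equation}
The next theorem contains Theorem~4 of \cite{source}, with the conventions described in the Introduction.

\begin{theorem}\label{thm:main}
Let $\mu\ge1$, $Q\succeq0$, $\gamma>0$, and let Assumptions~\ref{as:basic} and~\ref{as:Q} hold.
\begin{itemize}
\item[(i)] The pair $(H^*,P)$ is feasible for \eqref{eq:sdp1}, and every feasible pair satisfies $H\preceq H^*$ and $W\preceq P$. Thus $(H^*,P)$ is the greatest optimizer.
\item[(ii)] Let $(\beta,\hat c)$ be an optimal, or merely feasible, point of \eqref{eq:sdp2} with $H=H^*$. Then the numbers
\[
c_i^{\pm}=\frac{\re\lambda_i\pm\sqrt{(\re\lambda_i)^2-|\lambda_i|^2(1-\beta^2)}}{|\lambda_i|^2},\qquad i=2,\dots,N,
\]
are real, and $c^*=\frac12(\max_ic_i^-+\min_ic_i^+)$ is positive. The law \eqref{eq:law} with $c=c^*$ and $K=K^*$ achieves consensus at rate $\mu$. Moreover, $\mu^k\|x_i(k)-x_j(k)\|\to0$ for all $i,j$ and all initial states.
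\end{itemize}
\end{theorem}

\textbf{Proof}: The first two steps interpret the two programs. The third proves \eqref{eq:rate}, and the fourth passes to the network.

\emph{Step 1 -- The first program:} Written as quadratic forms, the two constraints of \eqref{eq:sdp1} say that
\[
W[x]\le H[x,u]\le r(x,u)+H[Fx+Gu,\,v]\qquad\text{for all }x,u,v .
\]
By \eqref{eq:key}, $(H^*,P)$ satisfies them. For any feasible pair, sum the right-hand inequality along a terminating trajectory, with $v=u_{k+1}$. The sum telescopes, so $H[x_0,u_0]$ is at most the cost. Taking the infimum gives $H\preceq H^*$, and then $W[x]\le H^*[x,-K^*x]=P[x]$. This proves (i).

\emph{Step 2 -- The second program:} The matrix $\mathcal N_i-\beta I_2$ is symmetric with trace zero, and
\[
-\det(\mathcal N_i-\beta I_2)=1-p_i^2+(\hat c|\lambda_i|-p_i)^2=|1-\hat c\lambda_i|^2 .
\]
So $\mathcal N_i$ has eigenvalues $\beta\pm|1-\hat c\lambda_i|$, and $\mathcal N_i\succeq0$ means $|1-\hat c\lambda_i|\le\beta$. The sets $\{c\in\mathbb R:|1-c\lambda_i|\le\beta\}$ therefore all contain $\hat c$. By the quadratic formula they are the intervals $[c_i^-,c_i^+]$, and $c^*$ is the midpoint of their intersection. If $j$ minimizes $c_j^+$, then $2c^*\ge c_j^-+c_j^+=2\re\lambda_j/|\lambda_j|^2>0$. Finally, evaluating the first LMI of \eqref{eq:sdp2} at $(x,-\beta K^*x)$ gives
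\begin{equation}\label{eq:disk}
Q[x]\ \ge\ \beta^2S[K^*x]\ \ge\ |1-c^*\lambda_i|^2\,S[K^*x].
\end{equation}

\emph{Step 3 -- Stability:} Let $\sigma=c^*\lambda_i\ne0$. Suppose that $(F-\sigma GK^*)x=zx$ with $x\neq0$ and $|z|\ge1$. Substituting $u=-\sigma K^*x$ in \eqref{eq:key} gives
\begin{equation}\label{eq:three}
(|z|^2-1)P[x]\;+\;\gamma|\sigma|^2\|K^*x\|^2\;+\;\bigl(Q[x]-|1-\sigma|^2S[K^*x]\bigr)\;=\;0 .
\end{equation}
All three terms are nonnegative, the last by \eqref{eq:disk}, so all vanish. Hence $K^*x=0$, $Qx=0$ and $Fx=zx$. If $(A,Q^{1/2})$ is observable, this is already a contradiction.

Under Assumption~\ref{as:Q} alone, we get $|z|>1$ and hence $P[x]=0$. Let $\Pi$ be the projection onto the generalized eigenspace of $F$ for $z$, along the other generalized eigenspaces, and let $F_z$ be the restriction of $F$ to that space. Every terminating trajectory from $x$ satisfies
\[
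x=\Pi x=-\sum_{k\ge0}F_z^{-k-1}\Pi Gu_k .
\]
Since $\rho(F_z^{-1})<1$, the Cauchy--Schwarz inequality gives $\|x\|^2\le C\sum_k\|u_k\|^2$ with $C>0$ independent of the trajectory. So $P[x]\ge\gamma\|x\|^2/C>0$, again a contradiction. This proves \eqref{eq:rate}.

\emph{Step 4 -- The network:} Put $\mathbf L=\mathcal L\otimes I_n$. The closed-loop matrix $\Phi=I_N\otimes A-c^*(I_N\otimes BK^*)\mathbf L$ commutes with $\mathbf L$. It therefore preserves both summands of $\mathbb C^{Nn}=\ker\mathbf L\oplus\ran\mathbf L$, and the first summand contributes nothing to $x_i-x_j$. Each eigenspace of $\Phi$ in $\ran\mathbf L$ is $\mathbf L$-invariant, so it contains some $y\ne0$ with $\mathbf Ly=\lambda_iy$, $i\ge2$. For this vector, $\Phi y=\bigl(I_N\otimes(A-c^*\lambda_iBK^*)\bigr)y$. By \eqref{eq:rate}, the restriction of $\mu\Phi$ to $\ran\mathbf L$ has spectral radius less than one, which gives the stated limit. \qed

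\begin{remark}\label{rem:which}
The matrix $H^*$ is the one used in \cite{source}. The proof there takes an optimizer $(H,W)$ in which $H$ is the Q-function of a Riccati solution $P'$; that is, $H[x,u]=r(x,u)+P'[Fx+Gu]$ and $P'[x]=\min_uH[x,u]$. Feasibility and part (i) give $P=W\preceq P'\preceq P$, so $H=H^*$. To make sure that a solver returns this optimizer, it suffices to replace the objective of \eqref{eq:sdp1} by $\trace(H)$. By part (i), $H^*$ is then the only optimal $H$.
\end{remark}

\begin{remark}
Assumption~\ref{as:Q} is necessary. Suppose that $x\ne0$, $Qx=0$ and $Fx=zx$ with $|z|=1$. Then \eqref{eq:key} with $u=0$ gives $K^*x=0$. Hence $z/\mu$ is an eigenvalue of $A-c\lambda_iBK^*$ for every $c$, and \eqref{eq:rate} fails.
\end{remark}

\section{Model-free Dynamic Consensus}\label{sec:data}

Suppose now that $A$ and $B$ are unknown and that agent $j$ records a noise-free trajectory of \eqref{eq:agent}. Numbering the samples from zero, define
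\[
D_j=\begin{bmatrix}x_j(0)&\cdots&x_j(l-1)\\u_j(0)&\cdots&u_j(l-1)\end{bmatrix},\qquad
X_j=\begin{bmatrix}x_j(1)&\cdots&x_j(l)\end{bmatrix}=[A\ B]D_j .
\]

\begin{definition}[\cite{willems2005}]
The recorded input is \emph{persistently exciting} (PE) of order $L$ if the stacked vectors $(u_j(k),\dots,u_j(k+L-1))$, $0\le k\le l-L$, span $\mathbb R^{mL}$.
\end{definition}

An input that is PE of some order is also PE of every lower order. The next theorem contains Theorem~6 of \cite{source}, with the same conventions as before.

\begin{theorem}\label{thm:data}
Under the hypotheses of Theorem~\ref{thm:main}, let the data be noise-free and the input PE of order at least $n+1$. Then Theorem~\ref{thm:main} remains true when $\mathcal M(H)$ in \eqref{eq:sdp1} is replaced by
\[
\mathcal M_D(H)=\begin{bmatrix}
\mu^2X_j^TH_{11}X_j-D_j^T(H-\Lambda)D_j&\mu X_j^TH_{12}\\
\mu H_{12}^TX_j&H_{22}\end{bmatrix}.
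\]
In particular, the greatest optimizer is the same for every agent with such data.
\end{theorem}

\textbf{Proof}: We have $\mathcal M_D(H)=E^T\mathcal M(H)E$ with $E=\diag(D_j,I_m)$. If $D_j$ has full row rank, then $E$ is onto and the two programs have the same feasible set.

The rank property is due to \cite{willems2005}; for completeness we include the argument of \cite{vanwaarde}. Let row vectors $\xi,\eta$ satisfy $\xi x_j(k)+\eta u_j(k)=0$ for $0\le k<l$. Let $\alpha_0,\dots,\alpha_n$, with $\alpha_n=1$, be the coefficients of the characteristic polynomial of $A$. Add the relations at times $k,\dots,k+n$ with these weights. By \eqref{eq:agent} and the Cayley--Hamilton theorem, $x_j(k)$ drops out and
\[
\sum_{s=0}^n\Bigl(\alpha_s\eta+\sum_{t=s+1}^n\alpha_t\,\xi A^{t-s-1}B\Bigr)u_j(k+s)=0,\qquad 0\le k\le l-n-1 .
\]
By persistent excitation, every bracket is zero. Taking $s=n,n-1,\dots,0$ in turn gives $\eta=0$ and $\xi B=\dots=\xi A^{n-1}B=0$. Controllability gives $\xi=0$. \qed

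\section{Examples}

All three examples use $N=3$, $A=2$, $B=1$, $Q=4$ and $\mu=1$.

\subsection*{Example 1: Tight Constraints}
Let $\gamma=5$. Minimizing over $u$ in \eqref{eq:key} gives $P=4+20P/(5+P)$, so
\[
P=20,\qquad H^*=\begin{bmatrix}84&40\\40&25\end{bmatrix},\qquad K^*=\tfrac85 .
\]
The first LMI of \eqref{eq:sdp2} reads $|\beta|\le\frac14$. For the undirected triangle with weights $1,1,2$, we have $\lambda_2=3$ and $\lambda_3=5$. The only feasible point is $\beta=\hat c=\frac14$, and every LMI of \eqref{eq:sdp2} is singular there. Theorem~\ref{thm:main} still applies, and the two closed-loop modes are $\frac45$ and $0$.

\subsection*{Example 2: The Choice of Optimizer}
Keep $\gamma=5$ and take the undirected path with unit weights, so that $\lambda_2=1$ and $\lambda_3=3$. The coupling LMIs force $\beta\ge\frac12$, so \eqref{eq:sdp2} is infeasible for $H^*$. Now take
\[
W=20,\qquad H=\begin{bmatrix}36&10\\10&25/4\end{bmatrix},\qquad
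H[x,u]=20|x|^2+\tfrac{25}4\bigl|u+\tfrac85x\bigr|^2 .
\]
Since $P[x]\le H[x,u]\le H^*[x,u]$, this pair satisfies the inequalities of Step~1. Since $W=P$, it is optimal for \eqref{eq:sdp1}. For this $H$, program \eqref{eq:sdp2} has the solution $\beta=\hat c=\frac12$, and the resulting gains are $c=\frac12$ and $K=\frac85$. But $A-c\lambda_2BK=\frac65$, so the agents do not reach consensus.

\subsection*{Example 3: Zero Input Weight}
On the same path, let $\gamma=0$. Then $P=4$, $H_{12}^*=8$, $H_{22}^*=4$ and $K^*=2$, and \eqref{eq:sdp2} gives $\beta=c^*=\frac12$. The closed-loop modes are $1$ and $-1$. Thus the hypothesis $\gamma>0$, which supplies the middle term of \eqref{eq:three}, cannot simply be dropped.

\section{Conclusion}

The consensus theorem of \cite{source} follows from the identity \eqref{eq:key}, a telescoping sum and the eigenvalues of a $2\times2$ matrix. With noise-free persistently exciting data, its model-free form is the same program up to congruence. For controllable agents, a graph with a spanning tree and a positive input weight, the guarantee holds at every feasible point of the coupling program, provided that the greatest optimizer of the first program is used and the state weight leaves no mode of modulus $1/\mu$ unobserved. Neither proviso can be omitted.

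\begin{thebibliography}{9}

\bibitem{hengster}
K.~Hengster-Movric, K.~You, F.~L. Lewis, and L.~Xie.
Synchronization of discrete-time multi-agent systems on graphs using Riccati design.
\emph{Automatica}, 49(2):414--423, 2013.

\bibitem{feng}
T.~Feng, J.~Zhang, Y.~Tong, and H.~Zhang.
Consensusability and global optimality of discrete-time linear multiagent systems.
\emph{IEEE Transactions on Cybernetics}, 52(8):8227--8238, 2022.

\bibitem{farjadnasab}
M.~Farjadnasab and M.~Babazadeh.
Model-free LQR design by Q-function learning.
\emph{Automatica}, 137:110060, 2022.

\bibitem{source}
M.~Babazadeh and N.~Bajcinca.
Model-free dynamic consensus in multi-agent systems: A Q-function perspective.
arXiv:2509.24598, 2025.

\bibitem{willems2005}
J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De~Moor.
A note on persistency of excitation.
\emph{Systems \& Control Letters}, 54(4):325--329, 2005.

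\bibitem{willems1971}
J.~C. Willems.
Least squares stationary optimal control and the algebraic Riccati equation.
\emph{IEEE Transactions on Automatic Control}, 16(6):621--634, 1971.

\bibitem{mehta}
P.~G. Mehta and S.~P. Meyn.
Convex Q-learning, Part 1: Deterministic optimal control.
arXiv:2008.03559, 2020.

\bibitem{vanwaarde}
H.~J. van Waarde, C.~De~Persis, M.~K. Camlibel, and P.~Tesi.
Willems' fundamental lemma for state-space systems and its extension to multiple datasets.
\emph{IEEE Control Systems Letters}, 4(3):602--607, 2020.

\bibitem{ren}
W.~Ren and R.~W. Beard.
Consensus seeking in multiagent systems under dynamically changing interaction topologies.
\emph{IEEE Transactions on Automatic Control}, 50(5):655--661, 2005.

\end{thebibliography}

\end{document}
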